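# Chords and Tangents for the Stability Threshold in Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the input-driven Hopfield model, a stimulus assigns a saliency weight to each stored pattern. Betteti, Baggio, Bullo and Zampieri proved that a pattern yields an exponentially stable memory exactly when its weight exceeds a critical value determined by the largest weight. Their argument combines a matrix criterion for general equilibria, a converse linearization theorem, and estimates on auxiliary scalar functions. This note gives a shorter, self-contained proof. The slope of a chord of the activation function decides whether a memory exists, and the slope of a tangent decides whether it is stable. One application of the mean value theorem then produces the threshold and shows that the dominant weight exceeds it. The proof covers the boundary case, allows tied and negative weights, and invokes no theorem of stability theory. The ordering of the energy wells follows from a single integral.

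## 1 Introduction

Hopfield networks represent memories as attractors of a recurrent system (Hopfield, 1982, 1984), so a basic question is which stored patterns are stable. For finitely many random patterns, Amit et al. (1985) addressed it through the Hessian of the mean-field free energy. Marzban and Viswanathan (1993) extended that calculation to unequally weighted patterns, and found that the least stable direction at a memory is set by the largest weight. In the input-driven plasticity (IDP) model of Betteti et al. (2024), an external stimulus supplies the weights. For orthogonal patterns and a general sigmoidal activation, their critical saliency theorem (Theorem 3 of that paper) gives the exact stability threshold.

This result now underlies a theory of sequential retrieval. Betteti et al. (2026a) evaluate the Jacobian directly for a piecewise linear activation, where the conditions for existence and stability coincide. Betteti et al. (2026b) treat smooth activations and study the Jacobian eigenvalues after establishing properties of an auxiliary saliency stability function. The original proof of the threshold passes through a criterion for arbitrary equilibria. It also relies on the equivalence between exponential stability of a system and of its linearization (Khalil, 2002, Theorem 4.15), whose necessity part is derived there from a converse Lyapunov theorem.

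We show that much less is needed. The theorem is due to Betteti et al. (2024), and reading the eigenvalues off the patterns is standard in the works above. Our contribution is the shorter route: the mean value theorem replaces the scalar estimates, and a one-line integral replaces the converse theorem.

## 2 Results

### 2.1 Primer on the IDP Model

Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ be mutually orthogonal patterns. A constant input $u$ defines the saliency weights $\alpha_\mu={\xi^\mu}^\top u$, which we label so that $\alpha_1=\max_\mu\alpha_\mu$. The state evolves according to

$$
\dot x=-x+W\Psi(x),\qquad W=\frac1N\sum_{\mu=1}^P\alpha_\mu\,\xi^\mu{\xi^\mu}^\top, \tag{1}
$$

where $\Psi(x)=(\psi(x_1),\dots,\psi(x_N))$ and $\psi$ is an odd sigmoid with unit slope at the origin, such as $\tanh$. A *retrievable memory* of $\xi^\rho$ is an equilibrium $\gamma\xi^\rho$ with $\gamma\ne0$.

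### 2.2 The Critical Saliency from Two Slopes

Consider the chord slope $s(z)=\psi(z)/z$ and the tangent slope $\psi'(z)$. Both decrease strictly for $z>0$. The proof has three steps.

1. **Chords decide existence.** The pattern $\xi^\rho$ has retrievable memories exactly when $\alpha_\rho>1$. They are $\pm\gamma_\rho\xi^\rho$, where $s(\gamma_\rho)=1/\alpha_\rho$.
2. **Tangents decide stability.** These memories are locally exponentially stable exactly when $\psi'(\gamma_\rho)<1/\alpha_1$.
3. **The mean value theorem joins the two.** If $\alpha_1>1$, some $\gamma^\star\in(0,\gamma_1)$ satisfies $\psi'(\gamma^\star)=s(\gamma_1)=1/\alpha_1$. Stability therefore means $\gamma_\rho>\gamma^\star$, or equivalently
$$
\alpha_\rho>\alpha^\star:=\frac{\gamma^\star}{\psi(\gamma^\star)}.
$$
The dominant memory passes this test because $\gamma_1>\gamma^\star$.

Formal statements and complete proofs are in the Supporting Information.

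### 2.3 A Geometric Interpretation

Draw the line of slope $1/\alpha_1$ through the origin, as in the graphical solution of the Curie–Weiss equation. Slide it upward until it is tangent to the graph of $\psi$. The chord from the origin to the point of tangency has slope $1/\alpha^\star$. For $\psi=\tanh$, the identity $\psi'=1-\psi^2$ gives

$$
\alpha^\star=\frac{\operatorname{artanh}m}{m},\qquad m=\sqrt{1-1/\alpha_1}.
$$

The energy appears in the same picture. The depth per neuron of a memory is the area between the graph of $\psi$ and the chord of that memory. A larger weight lowers the chord and so increases the depth.

## 3 Discussion

### What Has Been Simplified

The table compares the proof with that in the arXiv version of Betteti et al. (2024).

| Task | Original proof | Present proof |
|---|---|---|
| Existence of memories | Sign analysis of $z-\alpha\psi(z)$ | $s$ decreases from $1$ to $0$ |
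| Monotonicity of amplitudes | Differentiation of $z/\psi(z)$ | The same fact |
| Spectrum at a memory | Similarity, inertia, and $\lambda_{\max}(AA^\top)=\lambda_{\max}(A^\top A)$ | $W\xi^\mu=\alpha_\mu\xi^\mu$ |
| Nonlinear stability | Linearization theorem and its converse | Two direct estimates |
| Existence of $\gamma^\star$ | Range of $\psi'$ | Mean value theorem |
| Stability of the dominant memory | Sign analysis of $\psi(z)-z\psi'(z)$ | The same application |

Both direct estimates use classical ideas. The first is Lyapunov's quadratic estimate. The second is the integral identity behind the Lyapunov–Perron construction of stable manifolds (see Coddington and Levinson, 1955, Chapter 13), applied to a single coordinate.

### Scope and Future Work

The weights may be any real numbers, since we neither order them strictly nor take their square roots. The assumptions on $\psi''$ serve only to make $\psi'$ locally Lipschitz and strictly decreasing on $[0,\infty)$. The proof thus also covers the activation $z/(1+|z|)$, which is not $C^2$. There it gives $\alpha^\star=\sqrt{\alpha_1}$, in agreement with Betteti et al. (2026b). Orthogonality remains essential, as it is in the original proof, and correlated patterns would require a different argument.

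---

# Supporting Information

## Notation

We write $\|\cdot\|$ for the Euclidean norm, $D\Psi$ for the Jacobian of $\Psi$, and $A\prec B$ when $B-A$ is positive definite. An equilibrium $\bar x$ is *locally exponentially stable* if there are $M,c>0$ such that every solution starting close enough to $\bar x$ satisfies

$$
\|x(t)-\bar x\|\le Me^{-ct}\|x(0)-\bar x\|\qquad\text{for all }t\ge0.
$$

## The Model and Its Memories

### The Model

We study (1) under the hypotheses of Betteti et al. (2024): the function $\psi\in C^2(\mathbb R)$ is odd, and

$$
\psi'>0,\qquad \psi'(0)=1,\qquad \psi''<0\ \text{ on }(0,\infty),\qquad \lim_{z\to\infty}\psi(z)=1.
$$

Orthogonality of the patterns gives

$$
W\xi^\mu=\alpha_\mu\xi^\mu,\qquad W=0\ \text{ on }\{\xi^1,\dots,\xi^P\}^\perp. \tag{S1}
$$

Since the patterns have entries $\pm1$, while $\psi$ is odd and $\psi'$ is even,

$$
\Psi(\gamma\xi^\mu)=\psi(\gamma)\xi^\mu,\qquad D\Psi(\gamma\xi^\mu)=\psi'(\gamma)I. \tag{S2}
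$$

### Existence of Memories

**Theorem 1 (Chord test).** *The function $s(z)=\psi(z)/z$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. The pattern $\xi^\rho$ has a retrievable memory if and only if $\alpha_\rho>1$. Its retrievable memories are then $\pm\gamma_\rho\xi^\rho$, where $\gamma_\rho=s^{-1}(1/\alpha_\rho)$.*

*Proof.* The formula $s(z)=\int_0^1\psi'(tz)\,dt$ shows that $s$ is continuous, strictly decreasing, and tends to $1$ at $0$. It tends to $0$ at infinity because $\psi$ is bounded. By (S1) and (S2), the vector field at $\gamma\xi^\rho$, for $\gamma\neq0$, equals $\gamma\,(\alpha_\rho s(|\gamma|)-1)\,\xi^\rho$. This vanishes exactly when $\alpha_\rho s(|\gamma|)=1$. ∎

## Stability of Memories and the Critical Saliency

### Stability of Memories

**Theorem 2 (Tangent test).** *Let $\alpha_\rho>1$. The memory $\bar x=\pm\gamma_\rho\xi^\rho$ is locally exponentially stable if and only if $\psi'(\gamma_\rho)<1/\alpha_1$.*

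*Proof.* Put $y=x-\bar x$. By (S2) and Taylor's formula, there is $C>0$ such that

$$
\dot y=Jy+r(y),\qquad J=\psi'(\gamma_\rho)W-I,\qquad \|r(y)\|\le C\|y\|^2\ \text{ for }\|y\|\le1.
$$

The matrix $J$ is symmetric. Since $\psi'(\gamma_\rho)$ and $\alpha_1$ are positive, (S1) shows that its largest eigenvalue is $\lambda=\alpha_1\psi'(\gamma_\rho)-1$, with unit eigenvector $v=\xi^1/\sqrt N$.

*Suppose $\lambda<0$.* On the ball $\|y\|\le\min\{1,|\lambda|/(2C)\}$,

$$
\frac{d}{dt}\|y\|^2\le2\big(\lambda+C\|y\|\big)\|y\|^2\le\lambda\|y\|^2.
$$

Solutions starting in this ball therefore stay in it and satisfy $\|y(t)\|\le e^{\lambda t/2}\|y(0)\|$.

*Suppose $\lambda\ge0$.* If $\bar x$ were locally exponentially stable, then for all small $\delta>0$ the solution with $y(0)=\delta v$ would satisfy $\|y(t)\|\le M\delta e^{-ct}\le1$. The scalar $p(t)=e^{-\lambda t}v^\top y(t)$ would start at $\delta$ and tend to $0$. Since $v^\top J=\lambda v^\top$, its derivative is $\dot p=e^{-\lambda t}v^\top r(y)$. Hence

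$$
\delta\le\int_0^\infty|\dot p|\,dt\le C\int_0^\infty\|y\|^2\,dt\le\frac{CM^2}{2c}\,\delta^2,
$$

which is false for small $\delta$. ∎

### The Critical Saliency

The main theorem now follows by comparing the two tests.

**Theorem 3 (Critical saliency).** *Let $\alpha_1>1$. There is a unique $\gamma^\star>0$ with $\psi'(\gamma^\star)=1/\alpha_1$, and $\alpha^\star:=\gamma^\star/\psi(\gamma^\star)$ satisfies $1<\alpha^\star<\alpha_1$. Moreover:*

1. *System (1) has a locally exponentially stable equilibrium, namely $\gamma_1\xi^1$.*
2. *For every $\rho$, the memories $\pm\gamma_\rho\xi^\rho$ exist and are locally exponentially stable if and only if $\alpha_\rho>\alpha^\star$.*

*Proof.* The mean value theorem on $[0,\gamma_1]$ gives $\gamma^\star\in(0,\gamma_1)$ with

$$
\psi'(\gamma^\star)=\frac{\psi(\gamma_1)}{\gamma_1}=\frac1{\alpha_1}.
$$

There is no other positive solution, because $\psi'$ is strictly decreasing on $(0,\infty)$. Since $\alpha^\star=1/s(\gamma^\star)$ and $0<\gamma^\star<\gamma_1$, Theorem 1 yields $1<\alpha^\star<\alpha_1$.

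If $\alpha_\rho\le1$, both sides of statement 2 are false. If $\alpha_\rho>1$, the strict decrease of $s$ and of $\psi'$ gives

$$
\alpha_\rho>\alpha^\star\iff\gamma_\rho>\gamma^\star\iff\psi'(\gamma_\rho)<\frac1{\alpha_1},
$$

and Theorem 2 proves statement 2. Statement 1 is the case $\rho=1$. ∎

*Remark.* The criterion of Betteti et al. (2024) for an arbitrary equilibrium $\bar x$ was not needed above, but their change of variables recovers it. Let $D=D\Psi(\bar x)$ and $y=D^{1/2}(x-\bar x)$. The linear part of the dynamics becomes the symmetric matrix $J=D^{1/2}(W-D^{-1})D^{1/2}$, and the remainder is still quadratic. The two estimates in Theorem 2 apply unchanged to the largest eigenvalue of $J$ and a corresponding unit eigenvector. Thus $\bar x$ is locally exponentially stable exactly when $J\prec0$, that is, when $W\prec D^{-1}$.

## Energy Wells as Areas

The chord test also gives the companion result on the energy

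$$
\mathrm E(x)=-\frac12\Psi(x)^\top W\Psi(x)+x^\top\Psi(x)-\sum_{i=1}^N\int_0^{x_i}\psi(z)\,dz.
$$

**Theorem 4 (Depth of the wells).** *The energy is nonincreasing along solutions of (1). If $\alpha_\rho>1$, then*

$$
\frac{\mathrm E(\pm\gamma_\rho\xi^\rho)}{N}=-\int_0^\infty\max\Big\{\psi(z)-\frac{z}{\alpha_\rho},\,0\Big\}\,dz. \tag{S3}
$$

*In particular, $\alpha_\mu>\alpha_\nu>1$ implies $\mathrm E(\gamma_\mu\xi^\mu)<\mathrm E(\gamma_\nu\xi^\nu)<0$.*

*Proof.* The first claim is the computation of Hopfield (1984): we have $\nabla\mathrm E=D\Psi(x)\,(x-W\Psi(x))$, so $\dot{\mathrm E}=-\dot x^\top D\Psi(x)\,\dot x\le0$.

Next, (S1), (S2) and $\psi(\gamma_\rho)=\gamma_\rho/\alpha_\rho$ give

$$
\frac{\mathrm E(\pm\gamma_\rho\xi^\rho)}{N}=\frac{\gamma_\rho^2}{2\alpha_\rho}-\int_0^{\gamma_\rho}\psi(z)\,dz=-\int_0^{\gamma_\rho}\Big(\psi(z)-\frac z{\alpha_\rho}\Big)dz.
$$

The last integrand equals $z\,(s(z)-s(\gamma_\rho))$, which is positive for $0<z<\gamma_\rho$ and negative for $z>\gamma_\rho$. This proves (S3). The integrand of (S3) is nondecreasing in the weight, and strictly increasing wherever it is positive, so the ordering follows. ∎
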